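\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\epsilon}{\varepsilon}

\title{The Sample Complexity of Intrinsic Dimension Estimation\\ Without Curvature Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite sample guarantees for dimension estimation usually rest on a bound on the curvature or the reach of the data manifold. We study the problem with neither. We assume that the manifold has convexity radius at least $1$ and volume at most $V$, and that geodesic distances between samples are known up to a constant factor. We show that deciding between dimensions $d\ge3$ and $d+1$, in a way that tolerates every such factor, takes $V^{\frac{d+3}{d+6}+o(1)}$ samples. With bounded curvature, order $\sqrt V$ samples suffice. The main tool is a regularity theorem: outside a small set, balls of radius $1/\mathrm{polylog}(V)$ have at most nearly Euclidean volume, however large the curvature is. We then use it to show that the Wasserstein estimator of Block, Jia, Polyanskiy and Rakhlin, with truncated cost, succeeds with $V\,\mathrm{polylog}(V)$ samples.
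\end{abstract}

\section{Introduction}

Under the manifold hypothesis, the difficulty of a learning problem is set by the dimension $d$ of a manifold $M$ that carries the data. This dimension is rarely known in advance. Most estimators read it from the rate at which small balls lose mass, and their analysis begins by fixing a scale below which $M$ is nearly flat. That scale is usually the reach $\tau$ of an embedding.

Block, Jia, Polyanskiy and Rakhlin \cite{BJPR} argued that $\tau$ is too pessimistic. On real data they expect it to be much smaller than the injectivity radius $\iota$. They proposed that, given geodesic distances, their Wasserstein estimator should need only about $\iota^{-d}$ samples. Their proof, however, uses curvature. If the sectional curvatures lie in $[\kappa_2,\kappa_1]$, their covering bound holds below the scale $\iota\wedge\pi/(2\sqrt{\kappa_1})$, and their packing bound at scales up to $\iota$ loses a factor exponential in $d\iota\sqrt{-\kappa_2}$. When only the reach controls the curvature, this loss is exponential in $\iota/\tau$, the very ratio that is supposed to be large. It is therefore natural to ask how many samples are needed if the curvature is not bounded at all.

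We answer this question with the convexity radius $r_c$ as the intrinsic scale. It is the radius up to which distance functions are convex. It is always at least $(\iota/2)\wedge\pi/(2\sqrt{\kappa_1})$, and it equals $\iota/2$ in nonpositive curvature. We normalize $r_c\geq1$, so that the volume $V$ takes the place of $\iota^{-d}$.

\begin{theorem}[Informal version of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:wass}]
Let $d\geq3$. Consider closed manifolds with $r_c\geq1$ and volume at most $V$, sampled from a density bounded above and below. Suppose that distances are observed up to an arbitrary fixed factor. Then
\[
n=V^{\frac{d+3}{d+6}+o(1)}
\]
samples are necessary and sufficient to decide whether the dimension is $d$ or $d+1$. Without a list of candidates, $V^{\frac{d+2}{d+4}+o(1)}$ samples suffice to recover $d$. The Wasserstein estimator with truncated cost recovers $d$ from $O(V\log^{2d^2}V)$ samples.
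\end{theorem}

For comparison, suppose that the curvature is also bounded below by a constant. Then every ball of radius $r\le1$ has mass of order $r^d/\vol M$, and counting close pairs at two fixed radii decides the same question with $O(\sqrt V)$ samples. Since $\frac{d+3}{d+6}\geq\frac23$, unbounded curvature has a polynomial cost. In high dimension it nearly squares the sample complexity, and the linear dependence on $V$ proposed in \cite{BJPR} becomes nearly optimal.

The exponent has a simple explanation. A $d$-manifold produces at least about $n^2r^d/V$ pairs of samples at distance less than $r$. Strongly curved regions produce further pairs, but we show that their number decays at least like $r^{d+2}$. In sparsely sampled regions, a $(d+1)$-manifold thus has at most about $nr^{d+3}$ extra pairs, and these disappear below $r=n^{-1/(d+3)}$. Ordinary pairs of a $d$-manifold are guaranteed to appear below this radius once $n\gg V^{\frac{d+3}{d+6}}$.

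Our contributions are the following.
\begin{itemize}
\item Theorem \ref{thm:regular} bounds the volume of most small balls without any curvature assumption. Proposition \ref{prop:pairs} controls the close pairs created by the remaining balls.
\item Theorem \ref{thm:upper} gives a test and an estimator that run in time $O(n^2\log n)$. Theorem \ref{thm:lower} shows that the exponent of the test is optimal, already for uniform distributions on nonpositively curved manifolds.
\item Theorem \ref{thm:wass} gives a guarantee for the Wasserstein estimator that involves no curvature, reach, diameter or transport inequality.
\end{itemize}

Three questions remain open. The distortion in our lower bound grows as the exponent approaches $\frac{d+3}{d+6}$, so we do not determine the exponent for exact distances. For estimation without candidates, we leave a gap between $\frac{d+3}{d+6}$ and $\frac{d+2}{d+4}$. Finally, we could not replace $r_c$ by $\iota$ in the upper bounds when the curvature is large and positive.

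\paragraph{Notation:} Manifolds are smooth, closed, connected and Riemannian, of dimension at least $2$. We write $d_M$ for the geodesic distance, $B(x,r)$ for its balls, $u_z=d_M(z,\cdot)$, and $\mu=\vol/\vol M$. The unit ball of $\rr^d$ has volume $\omega_d$. The constants $c,C>0$ may change from line to line. They depend only on the parameters fixed in the statement at hand, and never on $M$, $V$ or $n$.

\subsection{Related Work}

\paragraph{Dimension Estimation} Counting close pairs goes back to \cite{GP}. Ratios of nearest neighbor distances are used in \cite{LB,FDRL,OBRS}, and our statistic combines the two ideas. Kim, Rinaldo and Wasserman \cite{KRW} study minimax error probabilities under reach conditions. The closest finite sample result is that of Grillet and Souto \cite{GS}, who use order $\sqrt{\vol M}$ uniform samples from a submanifold of reach $1$. Genans and Wintenberger \cite{GW} give a faster variant of the estimator of \cite{BJPR}. Their guarantee takes two-sided bounds on the empirical Wasserstein error as an assumption; Section \ref{sec:wass} proves bounds of this kind.

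\paragraph{Geometry Without Curvature Bounds} Lower bounds on the volume of balls in terms of $\iota$ alone are due to Berger and Croke \cite{Croke}. The sharp bound and a sharp relative volume comparison were obtained recently in \cite{BVC}. In our setting the latter gives $\vol B(x,r)\le CVr^d$. At exceptional points the factor $V$ is needed. Theorem \ref{thm:regular} removes it at most points.

That theorem is a quantitative, local relative of results that derive flatness from slow growth or amenability \cite{Avez,AB}. Its proof uses nearly opposite pairs of distance functions, which are the strainers of \cite{BGP,LN}. We select them with slowly varying random weights, in the spirit of the gentle partitions of unity of \cite{LeeNaor}. Growth estimates for Jacobi fields of the kind in Lemma \ref{lem:jacobi}(a) are classical; see \cite{EO}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Geometry}

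\begin{definition}
The convexity radius $r_c$ is the largest $r\le\iota/2$ such that, for every $z\in M$, the function $u_z$ is convex along geodesics in $B(z,r)$. For $V\geq3$, let $\M_d(V)$ be the class of $d$-dimensional manifolds with $r_c\geq1$ and $\vol M\le V$.
\end{definition}

See \cite{Dibble} for the description of $r_c$ by convex balls. The Hessian comparison theorem gives the lower bound on $r_c$ quoted in the introduction. In particular, $r_c\geq\pi\tau/2$ for a submanifold of reach $\tau$. The sectional curvatures of the manifolds in $\M_d(V)$ are not uniformly bounded.

Every $M\in\M_d(V)$ satisfies
\begin{equation}\label{eq:lowervol}
\vol B(x,r)\geq2^{1-d}\omega_dr^d\qquad(0<r\le1).
\end{equation}
A short proof is included in Appendix \ref{app:jacobi}.

\subsection{Small Balls and their Volumes}

No pointwise upper bound matches \eqref{eq:lowervol}. Near the tip of a smoothed cone of large angle, even very small balls have far more than Euclidean volume. Our first result says that such behavior cannot be typical.

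\begin{theorem}\label{thm:regular}
Fix $d\geq2$ and $\epsilon\in(0,1)$. Every $M\in\M_d(V)$ contains a measurable set $G$ with $\mu(G)\geq1-\epsilon$ such that
\[
\vol\big(G\cap B(y,r)\big)\le(1+\epsilon)\,\omega_dr^d\qquad\text{for all }y\in M\text{ and }0<r\le c\log^{-2d}V.
\]
\end{theorem}

Some power of the logarithm is necessary. There are closed hyperbolic manifolds of arbitrarily large volume with $\iota\geq c\log\vol M$ \cite{Murillo}. After rescaling to $r_c=1$, their curvature is at most $-c\log^2V$. All their balls of radius $r\le1$ have the same volume, so averaging the conclusion over $y$ forces $r\le C/\log V$.

The proof, in Appendix \ref{app:regular}, constructs charts from distance functions one coordinate at a time. Each step chooses a base point with exponential weights and costs a factor $\log V$ in scale.

The exceptional set may still contain most of the close pairs of a sample. Our second result shows that the excess pairs vanish faster than the ordinary ones, by two powers of the radius. We let the radius vary with the point.

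\begin{proposition}\label{prop:pairs}
Fix $d\ge2$. Let $M\in\M_d(V)$, let $\delta:M\to[0,1]$ be $1$-Lipschitz, and put $\mathcal N(s)=\int\vol B(x,s\delta(x))\,d\mu(x)$. For $0<s\le s'\le1$,
\[
cs^d\int\delta^d\,d\mu\ \le\ \mathcal N(s)\ \le\ Cs^d\int\delta^d\,d\mu+C\Big(\frac s{s'}\Big)^{d+2}\log\Big(\frac{2s'}s\Big)\,\mathcal N(s').
\]
\end{proposition}

The proof is in Appendix \ref{app:jacobi}. One extra power arises because geodesics that have been sharply defocused keep diverging linearly. The other arises because a long geodesic contains many disjoint short segments.

\section{Dimension Estimation}\label{sec:dim}

Fix $b,L\geq1$. The samples are independent with law $\pp$, whose density with respect to $\mu$ lies in $[1/b,b]$. For each pair of samples we observe a number $\D(x,y)$ with
\begin{equation}\label{eq:model}
L^{-1}d_M(x,y)\le\D(x,y)\le L\,d_M(x,y).
\end{equation}
Subject to \eqref{eq:model}, the errors may be random and may depend on the whole sample. This covers exact geodesic distances, Euclidean distances under a bi-Lipschitz embedding, and the graph distances of \cite{BJPR} whenever their approximation guarantee holds.

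Take three independent samples $(X_i)$, $(X_i')$ and $(Y_i)$, each of size $n$. The third sets a local unit of length. Define
\[
R_{ij}=\frac{\D(X_i,X_j')}{1\wedge\min_l\D(X_i,Y_l)},\qquad\widehat N(s)=\#\{(i,j):R_{ij}\le s\}.
\]
The denominator prevents densely sampled regions from dominating the count.

\begin{definition}
Let $\eta>0$, $q=n^{\eta/(4d)}$, $s_i=n^{-1/(d+3)}q^{-i}$ and $\widehat N_i=\widehat N(s_i)$ for $i=0,1,2$. The \emph{three-scale test} answers $d$ if
\begin{equation}\label{eq:test}
\widehat N_2\geq q\qquad\text{and}\qquad\widehat N_1\le\sqrt q\,\big(q^d\widehat N_2+q^{-d-2}\widehat N_0\big),
\end{equation}
and answers $d+1$ otherwise.

Let $t_1$ and $t_2$ be the $\lceil n^{\eta/2}\rceil$-th and $\lceil n^\eta\rceil$-th smallest of the $R_{ij}$. The estimator $\widehat d$ is the integer nearest to $\eta\log n/(2\log(t_2/t_1))$.
\end{definition}

\begin{theorem}\label{thm:upper}
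Fix $d\geq2$, $b,L\geq1$ and $0<\eta\le1/(d+4)$.
\begin{enumerate}
\item[(a)] If $M\in\M_d(V)\cup\M_{d+1}(V)$ and $n\geq CV^{\frac{d+3}{d+6}+\eta}$, the three-scale test returns $\dim M$ with probability at least $0.99$.
\item[(b)] If $M\in\M_d(V)$ and $n\geq CV^{\frac{d+2}{d+4}+\eta}$, then $\widehat d=d$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

A majority vote over $O(\log\frac1\rho)$ batches reduces the error probability to $\rho$. The proof is in Appendix \ref{app:upper}. In part (b), the smallest ratios are dominated by ordinary pairs. In part (a) this may fail, and the test uses the gap in Proposition \ref{prop:pairs}. On a $d$-manifold the counts may decay with exponent $d$, or with exponent at least $d+2$, but they cannot decay with exponent $d+1$ across two consecutive ranges of scales.

The exponent in part (a) cannot be improved.

\begin{theorem}\label{thm:lower}
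Fix $d\geq3$ and $0<\eta<1/2$. There is $L=L(d,\eta)$ such that, for all sufficiently large $V$, there are nonpositively curved $M_0\in\M_d(V)$ and $M_1\in\M_{d+1}(V)$ with the following property. For $n\le V^{\frac{d+3}{d+6}-\eta}$, uniform samples of size $n$ from $M_0$ and $M_1$ can be coupled so that, with probability at least $0.9$, all corresponding distances agree up to a factor $L$.

Consequently, in the model \eqref{eq:model}, every test has worst-case error probability at least $0.45$ on these two manifolds.
\end{theorem}

To obtain the last statement, report exact distances under $M_0$. Under $M_1$, report the coupled distances from $M_0$ when the coupling succeeds, and exact distances otherwise. The two observed laws are within $0.1$ in total variation.

The construction, in Appendix \ref{app:lower}, starts from a flat surface $S$ with one cone point of very large angle. The connected sum of two copies of $S$ at that point has a short neck. Position along the neck acts as a third coordinate, so that to a small sample this surface looks like the three-manifold $S\times S^1$.

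\section{Application of Techniques to the Wasserstein Estimator}\label{sec:wass}

We now return to the estimator of \cite{BJPR}. We truncate the cost at $1$, which removes any dependence on the diameter. For two independent samples of size $m$, and an integer $\alpha\ge2$, let
\[
\widehat W_m=\min_\pi\frac1m\sum_{i=1}^m\big(\D(X_i,X'_{\pi(i)})\wedge1\big),\qquad
\widetilde d_n=\frac{\log\alpha}{\log\widehat W_n-\log\widehat W_{\alpha n}},
\]
where $\pi$ ranges over permutations.

\begin{theorem}\label{thm:wass}
Fix $d\geq3$ and $b,L\geq1$. Let $M\in\M_d(V)$ and $m\geq CV\log^{2d^2}V$. With probability at least $1-2e^{-cm^{1/3}}$,
\[
c\,(\vol M/m)^{1/d}\le\widehat W_m\le C\,(\vol M/m)^{1/d}.
\]
Hence, for $\gamma,\rho\in(0,1)$, if $\alpha\geq C^{1/\gamma}$ and $n\geq C(V\log^{2d^2}V+\log^3\frac1\rho)$, then $\frac d{1+\gamma}\le\widetilde d_n\le(1+\gamma)d$ with probability at least $1-\rho$.
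\end{theorem}

\begin{proof}
Up to a factor $L$, $\widehat W_m$ is the Wasserstein distance between the two empirical measures for the metric $d_M\wedge1$. We bound the latter. Put $t=(\vol M/m)^{1/d}$. By \eqref{eq:lowervol}, $t\geq cm^{-1/d}$, and the covering number at scale $s\le1$ satisfies $\mathrm{Cov}(s)\le Cs^{-d}\vol M$.

On a space of diameter at most $1$, the expected distance from an empirical measure to its population is at most $C(t+m^{-1/2}\int_t^1\sqrt{\mathrm{Cov}(s)}\,ds)$ \cite[Theorem 1.1]{BLG}. Since $d\geq3$, this is at most $Ct$. McDiarmid's inequality gives the upper bound with failure probability at most $e^{-mt^2}$.

For the lower bound, apply Theorem \ref{thm:regular} with $\epsilon=1/(8b)$ and $r=ct$. The assumption on $m$ makes this radius admissible. For small $c$, any $m$ balls of radius $r$ have total mass at most $\frac18+2bm\omega_dr^d/\vol M\le\frac14$. Condition on $(X_i')$. By Hoeffding's inequality, with probability at least $1-e^{-m/8}$, half of the $X_i$ are at distance at least $r$ from every $X_j'$. Every matching then has average cost at least $r/2$.

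Applying these bounds at $n$ and $\alpha n$ gives $|1/\widetilde d_n-1/d|\le C/\log\alpha$.
\end{proof}

Taking $\gamma=1/(3d)$ and rounding recovers $d$ with a value of $\alpha$ that does not depend on $V$.

\begin{thebibliography}{99}\small
\bibitem{AB} S. Adams and W. Ballmann. Amenable isometry groups of Hadamard spaces. \emph{Math. Ann.}, 1998.
\bibitem{Avez} A. Avez. Vari\'et\'es riemanniennes sans points focaux. \emph{C. R. Acad. Sci. Paris}, 1970.
\bibitem{BVC} \emph{Berger's volume conjectures}. arXiv:2612.35028, 2026.
\bibitem{BJPR} A. Block, Z. Jia, Y. Polyanskiy and A. Rakhlin. Intrinsic dimension estimation using Wasserstein distances. arXiv:2106.04018, 2021.
\bibitem{BLG} E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2014.
\bibitem{BGP} Yu. Burago, M. Gromov and G. Perelman. A. D. Alexandrov spaces with curvature bounded below. \emph{Russian Math. Surveys}, 1992.
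\bibitem{Croke} C. Croke. Some isoperimetric inequalities and eigenvalue estimates. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 1980.
\bibitem{Dibble} J. Dibble. The convexity radius of a Riemannian manifold. \emph{Asian J. Math.}, 2017.
\bibitem{EO} J.-H. Eschenburg and J. O'Sullivan. Growth of Jacobi fields and divergence of geodesics. \emph{Math. Z.}, 1976.
\bibitem{FDRL} E. Facco, M. d'Errico, A. Rodriguez and A. Laio. Estimating the intrinsic dimension of datasets by a minimal neighborhood information. \emph{Sci. Rep.}, 2017.
\bibitem{GW} F. Genans and O. Wintenberger. Geometry-aware optimal transport: fast intrinsic dimension and Wasserstein distance estimation. arXiv:2602.04335, 2026.
\bibitem{GP} P. Grassberger and I. Procaccia. Measuring the strangeness of strange attractors. \emph{Physica D}, 1983.
\bibitem{GS} L. Grillet and J. Souto. Effective estimation of the dimension of a manifold from random samples. arXiv:2209.01839, 2022.
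\bibitem{KRW} J. Kim, A. Rinaldo and L. Wasserman. Minimax rates for estimating the dimension of a manifold. \emph{J. Comput. Geom.}, 2019.
\bibitem{LeeNaor} J. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.}, 2005.
\bibitem{LB} E. Levina and P. Bickel. Maximum likelihood estimation of intrinsic dimension. \emph{NIPS}, 2004.
\bibitem{LN} A. Lytchak and K. Nagano. Geodesically complete spaces with an upper curvature bound. \emph{Geom. Funct. Anal.}, 2019.
\bibitem{Murillo} P. Murillo. Systole of congruence coverings of arithmetic hyperbolic manifolds. \emph{Groups Geom. Dyn.}, 2019.
\bibitem{OBRS} E.-J. Ong, O. Bobrowski, G. Reinert and P. Skraba. A universal nearest-neighbor estimator for intrinsic dimensionality. arXiv:2603.10493, 2026.
\bibitem{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 1965.
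\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:pairs}}\label{app:jacobi}

Put $k=d-1$. Fix a unit speed geodesic $\gamma$ and a parallel orthonormal frame of its normal bundle. Let $A_s(t)$ be the $k\times k$ solution of the Jacobi equation with $A_s(s)=0$ and $A_s'(s)=I$. For $0<t-s<1$, put
\[
j(s,t)=\det A_s(t)/(t-s)^k.
\]
We use two standard facts. First, if a normal Jacobi field $Y$ vanishes at $s$, then $|Y(t)|$ is nondecreasing in $|t-s|$ on each side of $s$, for $|t-s|<1$. Indeed, the outward derivative of $|Y|^2/2$ is $\mathrm{Hess}\,u_{\gamma(s)}(Y,Y)\geq0$. Second, suppose that a matrix solution $T$ vanishes at some time, is invertible on $[s,t]$, and has $T(s)=I$. Then reduction of order gives
\begin{equation}\label{eq:reduction}
A_s(t)=T(t)\int_s^t(T^\top T)^{-1}.
\end{equation}
Symmetric matrices are compared in the positive semidefinite order.

\begin{lemma}\label{lem:jacobi}
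\begin{enumerate}
\item[(a)] If $Y(0)=0$ and $0<r\le R<1$, then $|Y(r)|\le\frac{2r}R|Y(R)|$. Consequently $j(0,r)\le2^kj(0,R)$ and $j(0,R)\geq2^{-k}$.
\item[(b)] Let $0<r\le R<1/3$ and $e(s)=j(s,s+r)\mathbf 1\{j(s,s+r)\geq2^k\}$. Then
\[
\frac1R\int_0^Re(s)\,ds\le C\Big(\frac rR\Big)^2\log\Big(\frac{2R}r\Big)\,j(-R,2R).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By monotonicity we may assume $r\le R/2$. Let $T$ vanish at a time in $(R,1)$ and satisfy $T(0)=I$. Put $F(t)=\int_0^t(T^\top T)^{-1}$. Then $F'$ is nondecreasing on $[0,R]$, so $F(t)/t$ is nondecreasing and $F(t)\le tF'(t)$.

By \eqref{eq:reduction}, the matrix $P=A_0^\top A_0$ equals $F(F')^{-1}F$. Hence $P(r)\le rF(r)$ and $P^{-1}=-(F^{-1})'$. Since $P$ is nondecreasing, $\frac R2P(R)^{-1}\le\int_{R/2}^RP^{-1}\le F(R/2)^{-1}$. Therefore
\[
P(R)\geq\frac R2F(R/2)\geq\frac{R^2}{4r}F(r)\geq\frac{R^2}{4r^2}P(r).
\]
This is the first claim. The others follow by taking determinants and then letting $r\to0$.

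(b) The function $\Delta(t)=\det A_{-R}(t)$ is nondecreasing on $[0,2R]$. By (a), $J:=\Delta(2R)/\Delta(0)\le6^kj(-R,2R)$. For $s\in[0,R]$, take $T=A_{-R}(\cdot)A_{-R}(s)^{-1}$. The matrix $T^\top T$ is nondecreasing and equals $I$ at $s$. So \eqref{eq:reduction} gives
\begin{equation}\label{eq:short}
j(s,s+r)\le\det T(s+r)=\Delta(s+r)/\Delta(s).
\end{equation}

Suppose $e(s)>0$. Then the operator norm $\|T(s+r)\|$ is at least $2$. Write the field $T\xi$ as the sum of a Jacobi field vanishing at $s+R$ and one vanishing at $s$. Monotonicity for the first and part (a) for the second give
\[
|T(s+r)\xi|\le|\xi|+\frac{2r}R|T(s+R)\xi|.
\]
Thus $\|T(s+R)\|\geq\frac R{4r}\|T(s+r)\|$. All other singular values of $T$ are nondecreasing, and so
\begin{equation}\label{eq:long}
J\geq\det T(s+R)\geq\frac R{4r}e(s).
\end{equation}

Now fix $\sigma\in[0,r)$ and consider the times $\sigma+ir\in[0,R]$. Suppose that $e$ is positive at $m\geq1$ of them, with largest value $e^*$. Multiplying \eqref{eq:short} over these times gives $J\geq2^{m-1}e^*$. Together with \eqref{eq:long}, this yields
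\[
\sum_ie(\sigma+ir)\le Jm\min\{2^{1-m},4r/R\}\le CJ\,\frac rR\log\frac{2R}r.
\]
Integrate over $\sigma$ and divide by $R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pairs}]
For a unit tangent vector $v$, let $j_r(v)$ be $j(0,r)$ along its geodesic. In polar coordinates, $\vol B(x,r)=d\omega_d\int_0^rt^{k}\,\ee_vj_t(v)\,dt$, where $v$ is a uniform unit vector at $x$. Lemma \ref{lem:jacobi}(a) gives \eqref{eq:lowervol}, and hence the lower bound in the proposition. It also gives
\begin{equation}\label{eq:ballj}
c\vol B(x,r)\le r^d\,\ee_vj_r(v)\le C\vol B(x,2r)\qquad(r<1/2).
\end{equation}

For the upper bound we may assume $s\le s'/24$, because $\mathcal N$ is nondecreasing. For dyadic $\ell\le1$, let $E_\ell=\{\ell/2<\delta\le\ell\}$, $r=s\ell$ and $R=s'\ell/24$. Let $E_\ell^+$ be the closed $2R$-neighborhood of $E_\ell$. On this set $\ell/4\le\delta\le2\ell$, so $6R\le s'\delta$. Moreover, each point belongs to at most four of the sets $E_\ell^+$.

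The law of $(x,v)$ with $x\sim\mu$ is invariant under the geodesic flow. Average $\mathbf 1_{E_\ell}(x)j_r(v)\mathbf 1\{j_r(v)\geq2^k\}$ along the flow over the times $[0,R]$. The average vanishes unless $\gamma(-R)\in E_\ell^+$, and it is bounded by Lemma \ref{lem:jacobi}(b). Shifting time by $R$, we obtain
\[
\int_{E_\ell}\ee_vj_r\,d\mu\le2^k\mu(E_\ell)+C\Big(\frac rR\Big)^2\log\Big(\frac{2R}r\Big)\int_{E_\ell^+}\ee_vj_{3R}\,d\mu.
\]
Multiply by $r^d$, apply \eqref{eq:ballj} on both sides, and sum over $\ell$.
\end{proof}

\section{Proof of Theorem \ref{thm:regular}}\label{app:regular}

Fix a small $\eta>0$. In this appendix, constants depend on $d$ and $\eta$, while $c_d,C_d$ depend only on $d$.

For $\beta\geq1$, a \emph{$\beta$-selection of length $m$} is a measurable function $w(x,\z)\geq0$ on $M\times M^m$, Lipschitz in $x$ uniformly in $\z$, such that
\[
\int w(x,\z)\,d\mu^m(\z)=1,\qquad\int|\nabla_xw(x,\z)|\,d\mu^m(\z)\le\beta\ \text{ for a.e. }x,
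\]
and such that $w=0$ unless $d_M(x,z_l)\le1/2$ for all $l$. Testing against bounded functions of $\z$ shows that
\begin{equation}\label{eq:tv}
\int|w(x,\z)-w(x',\z)|\,d\mu^m(\z)\le\beta\,d_M(x,x').
\end{equation}
Probabilities and expectations refer to the law $w\,d\mu\,d\mu^m$ of $(x,\z)$. We call the distance functions from $z_1,z_2,z_3,\dots$ by the names $u_1^+,u_1^-,u_2^+,\dots$. The pair $(x,\z)$ is \emph{good} if $0<d_M(x,z_l)\le1/2$ for all $l$ and, at $x$,
\[
|\nabla u_a^++\nabla u_a^-|\le\eta,\qquad|\ip{\nabla u_a^+}{\nabla u_{a'}^+}|\le9\eta\quad(a\neq a'),
\]
for all functions that are present.

\begin{lemma}\label{lem:extend}
Let $m<2d$, and let $w$ be a $\beta$-selection of length $m$ with $\beta\le A\log^mV$. Then $w$ extends to a $\beta'$-selection of length $m+1$, with $\beta'\le A'\log^{m+1}V$, for which the probability of being good is smaller by at most $\eta$. Here $A'$ depends only on $A,d,\eta$.
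\end{lemma}

\begin{proof}
\emph{Exponential weights.} Put $T=\log(C_dV\lambda^d)$, and choose $\lambda$ so that
\begin{equation}\label{eq:lambda}
\lambda\geq C\beta T
\end{equation}
for a large constant $C$. A sufficiently large multiple of $\log^{m+1}V$ has this property.

Suppose that $\Psi(x,y)\geq0$ is $\lambda$-Lipschitz in each variable, and that $\min_y\Psi(x,y)=0$ for $x$ near the support of $w(\cdot,\z)$. The function $\Psi$ may depend on $\z$. Define
\[
\phi(s)=(e^{-s}-e^{-T})_+,\qquad Z(x)=\int\phi(\Psi(x,y))\,d\mu(y),\qquad p(x,y)=\frac{\phi(\Psi(x,y))}{Z(x)}.
\]
Apply \eqref{eq:lowervol} to the ball of radius $1/\lambda$ around a zero of $\Psi(x,\cdot)$. For large $C_d$, this gives $e^{-T}\le Z\le1$. Since $\phi\le|\phi'|\le\phi+e^{-T}$, it follows that
\begin{equation}\label{eq:gibbs}
\int|\phi'(\Psi)|\,d\mu(y)\le2Z,\qquad\int|\nabla_xp|\,d\mu(y)\le4\lambda.
\end{equation}
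Moreover $p=0$ unless $\Psi<T$. In both constructions below, $\Psi<T$ implies $0<d_M(x,y)\le1/2$. Thus $wp$ is a $(\beta+4\lambda)$-selection, with new point $y$.

\emph{An opposite direction ($m$ odd).} Let $u=u_{z_m}$ and
\[
\Psi(x,y)=\frac\lambda4\big(d_M(x,y)+u(x)-u(y)\big)+4T\,\Big|d_M(x,y)-\frac14\Big|.
\]
This is nonnegative, and it is $\lambda$-Lipschitz by \eqref{eq:lambda}. For $x\in B(z_m,3/4)$, it vanishes at the point obtained by extending the geodesic from $z_m$ to $x$ by $1/4$. Where $\Psi<T$, we have almost everywhere $\ip{\nabla u}{\nabla_x\Psi}\geq\frac\lambda8|\nabla u+\nabla u_y|^2-4T$. Using $|\phi'|\geq\phi$ and \eqref{eq:gibbs}, we get
\begin{equation}\label{eq:opposite}
-\ip{\nabla u}{\nabla\log Z}\geq\frac\lambda8\int|\nabla u+\nabla u_y|^2\,p(x,y)\,d\mu(y)-8T.
\end{equation}

We now integrate by parts in $x$. The singularity of $u$ at $z_m$ contributes nothing, since $d\geq2$. By convexity, $\Delta u\geq0$ on the support of $w$. Hence $\ee|\Delta u|=-\iint\ip{\nabla w}{\nabla u}\le\beta$. As $|\log Z|\le T$,
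\[
-\ee\ip{\nabla u}{\nabla\log Z}=\iint\log Z\,\big(w\Delta u+\ip{\nabla w}{\nabla u}\big)\le2\beta T.
\]
With \eqref{eq:opposite} and \eqref{eq:lambda}, this gives $\ee|\nabla u+\nabla u_y|^2\le80\beta T/\lambda\le\eta^3$. Markov's inequality completes this case.

\emph{An orthogonal direction ($m=2i$ with $i<d$).} Let $t=c/\beta\le1/4$. Let $v$ be a uniform unit vector at $x$, and put $x'=\exp_x(tv)$. By convexity,
\[
D_l=u_{z_l}(x')-u_{z_l}(x)-t\ip{\nabla u_{z_l}(x)}v\geq0
\]
almost surely. The last term has mean zero in $v$. When $x\sim\mu$, the pair $(x,x')$ is exchangeable by Liouville's theorem. Therefore, by \eqref{eq:tv},
\[
\ee D_l=\frac12\iint\ee_v\Big[\big(w(x,\z)-w(x',\z)\big)\big(u_{z_l}(x')-u_{z_l}(x)\big)\Big]d\mu\,d\mu^m\le\frac{\beta t^2}2.
\]
Since $i<d$, some unit vector is orthogonal to all the $\nabla u_a^+$. Hence the directions with $|\ip{\nabla u_a^+}v|\le\eta$ for all $a$ have probability at least $c_d\eta^{d-1}$. If every one of them had $\sum_lD_l>\eta t$, then $\ee_v\sum_lD_l\geq c_d\eta^dt$. For small $c$, Markov's inequality shows that this happens with probability at most $\eta$. Discard these pairs $(x,\z)$. For every remaining good pair there is an $x'$ with
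\begin{equation}\label{eq:witness}
d_M(x,x')=t,\qquad u_{z_l}(x')-u_{z_l}(x)\le3\eta t\quad\text{for all }l.
\end{equation}

With an empty maximum read as zero, set
\[
\Phi(x,y)=\max_l\big(u_{z_l}(y)-u_{z_l}(x)\big)_++4|d_M(x,y)-t|,\qquad\Psi=\frac\lambda{10}\Big(\Phi-\min_{y'}\Phi(x,y')\Big).
\]
Then $\Psi$ is $\lambda$-Lipschitz, and $\min_y\Phi\le t$ for every $x$. By \eqref{eq:lambda}, $10T/\lambda\le\eta t$. So $\Psi<T$ implies $\Phi\le2t$, and hence $t/2\le d_M(x,y)\le3t/2$.

If \eqref{eq:witness} holds, then $\Psi<T$ also implies $u_{z_l}(y)-u_{z_l}(x)\le4\eta t\le8\eta\,d_M(x,y)$. Convexity along the geodesic from $x$ to $y$ now gives $\ip{\nabla u_{z_l}}{\nabla u_y}\geq-8\eta$ at $x$. Applying this to both $u_a^+$ and $u_a^-$ yields $|\ip{\nabla u_a^+}{\nabla u_y}|\le9\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Start from the empty selection, with $\beta=1$, and apply Lemma \ref{lem:extend} $2d$ times. We obtain a selection with $\beta\le C\log^{2d}V$ that is good with probability at least $1-2d\eta$. Let $G_\z=\{x:(x,\z)\text{ is good}\}$.

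Take $x,x'\in G_\z$ at distance $\ell\le1/4$, and let $v$ be the initial direction of the geodesic between them. Along this geodesic, $u_a^+$ and $u_a^-$ are convex. The derivative of their sum has absolute value at most $\eta$ at both ends. So the derivative of $u_a^+$ varies by at most $2\eta$, and
\[
\big|u_a^+(x')-u_a^+(x)-\ell\ip{\nabla u_a^+(x)}v\big|\le2\eta\ell.
\]
The Gram matrix of the $d$ vectors $\nabla u_a^+(x)$ is within $9d\eta$ of the identity. Thus the map $(u_1^+,\dots,u_d^+)$ preserves these distances up to a factor $1\pm C_d\eta$. Riemannian volume is Hausdorff measure, so the isodiametric inequality in $\rr^d$ gives
\begin{equation}\label{eq:chart}
\vol\big(G_\z\cap B(y,r)\big)\le(1+C_d\eta)\,\omega_dr^d\qquad(y\in M,\ r\le1/8).
\end{equation}

Let $G$ be the set of $x$ with $\int w(x,\z)\mathbf 1_{G_\z}(x)\,d\mu^{2d}(\z)\geq1-\sqrt\eta$. By Markov's inequality, $\mu(G)\geq1-2d\sqrt\eta$. If $r\le\sqrt\eta/\beta$ and $x\in G\cap B(y,r)$, then \eqref{eq:tv} gives
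\[
\int w(y,\z)\mathbf 1_{G_\z}(x)\,d\mu^{2d}(\z)\geq1-2\sqrt\eta.
\]
Integrating over such $x$ and using \eqref{eq:chart}, we find $(1-2\sqrt\eta)\vol(G\cap B(y,r))\le(1+C_d\eta)\omega_dr^d$. It remains to take $\eta$ small in terms of $d$ and $\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $A\lessapprox A'$ if $A\le C(\log n)^CA'$, and write $A\approx A'$ if both $A\lessapprox A'$ and $A'\lessapprox A$. ``With high probability'' means with probability $1-O(1/\log n)$, uniformly in $M$ and $\pp$. Our assumptions ensure that $n$ is large and that $V\le n^2$.

Let $k=\dim M$ and $\delta(x)=1\wedge\min_ld_M(x,Y_l)$. Define
\[
N(s)=n^2\int\pp\big(B(x,s\delta(x))\big)\,d\pp(x),\qquad H=\frac{n^2}{\vol M}\int\delta^k\,d\mu.
\]
By Proposition \ref{prop:pairs},
\begin{equation}\label{eq:N}
Hs^k\lessapprox N(s)\lessapprox Hs^k+(s/s')^{k+2}N(s')\qquad(n^{-2}\le s\le s'\le1).
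\end{equation}

\emph{Step 1: there are many ordinary pairs.} Apply Theorem \ref{thm:regular} with $\epsilon=1/2$ and $r=c\min\{\log^{-2k}V,(\vol M/n)^{1/k}\}$. The balls $B(Y_l,r)$ cover a part of $G$ of $\mu$-measure at most $1/4$. Hence $\int\delta^kd\mu\geq r^k/4$, and $H\gtrapprox\min\{n,n^2/V\}$.

If $n\geq V^{\theta+\eta}$ and $\theta+\eta\le1$, then $V\le n^{1/\theta-\eta}$. We conclude that
\begin{equation}\label{eq:H}
H\gtrapprox n^{\frac d{d+3}+\eta}\ \text{ in part (a)},\qquad H\gtrapprox n^{\frac d{d+2}+\eta}\ \text{ in part (b)}.
\end{equation}

\emph{Step 2: there are few extra pairs.} Let $r(x)$ be the radius for which $\pp(B(x,r(x)))=2\log n/n$. This is a $1$-Lipschitz function. Choose disjoint open balls $B(x,r(x))$ greedily, always taking the smallest available radius. There are at most $n$ of them. With probability at least $1-1/n$, each contains some $Y_l$.

Every ball $B(x,r(x))$ meets a chosen ball of no larger radius. On this event, therefore, $\delta\le3r$ and
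\begin{equation}\label{eq:sparse}
\sup_x\pp\big(B(x,\delta(x)/3)\big)\le2\log n/n.
\end{equation}
From now on, condition on $(Y_l)$ satisfying \eqref{eq:sparse}. Then $N(1/3)\lessapprox n$. By \eqref{eq:N}, $H\lessapprox n$ and
\begin{equation}\label{eq:Nabs}
N(s)\lessapprox Hs^k+ns^{k+2}\qquad(n^{-2}\le s\le1/3).
\end{equation}

\emph{Step 3: concentration.} Let $N^*(s)$ count the pairs with $d_M(X_i,X_j')\le s\delta(X_i)$. Its mean is $N(s)$, and $N^*(s/L^2)\le\widehat N(s)\le N^*(L^2s)$. For $s\le1/4$, a counted pair satisfies $d_M(X_i,X_j')\le\frac13\min\{\delta(X_i),\delta(X_j')\}$. Pairs with no common point are independent, so \eqref{eq:sparse} gives $\mathrm{Var}\,N^*(s)\le(1+4\log n)N(s)$.

Fix $s\in[1/n,1/(4L^2)]$, possibly depending on $(Y_l)$. By Markov's and Chebyshev's inequalities, with high probability,
\begin{equation}\label{eq:conc}
\widehat N(s)\lessapprox N(L^2s),\qquad\text{and}\qquad\widehat N(s)\geq\tfrac12N(s/L^2)\gtrapprox Hs^k\ \text{ if }Hs^k\geq\sqrt q.
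\end{equation}
We use \eqref{eq:conc} for at most four values of $s$.

\emph{Step 4: the test.} Suppose $k=d$. By \eqref{eq:H}, $Hs_2^d\gtrapprox n^\eta q^{-2d}=q^{2d}$. So both parts of \eqref{eq:conc} apply at $s_0,s_1,s_2$, and $\widehat N_2\geq q$. Applying \eqref{eq:N} with $s=L^2s_1$ and $s'=s_0/L^2$ gives
\[
\widehat N_1\lessapprox Hs_1^d+q^{-d-2}N(s_0/L^2)\lessapprox q^d\widehat N_2+q^{-d-2}\widehat N_0.
\]
Since $q$ is a fixed positive power of $n$, \eqref{eq:test} holds.

Suppose $k=d+1$. Since $ns_i^{d+3}\le1$, \eqref{eq:Nabs} and \eqref{eq:conc} give $\widehat N_i\lessapprox Hs_i^{d+1}+1$. If $Hs_2^{d+1}<\sqrt q$, then $\widehat N_2<q$. Otherwise $\widehat N_i\approx Hs_i^{d+1}$ for $i=0,1,2$, and so
\[
q^d\widehat N_2+q^{-d-2}\widehat N_0\approx q^{-1}\widehat N_1.
\]
In both cases \eqref{eq:test} fails. This proves part (a).

\emph{Step 5: the estimator.} Now $k=d$. Consider $s$ with $n^{\eta/4}\le Hs^d\le n^{3\eta/2}$. By \eqref{eq:H}, $H\geq n^{(d+3\eta)/(d+2)}$, and therefore $ns^2\le n^{1+3\eta/d}H^{-2/d}\le H$. By \eqref{eq:Nabs} and \eqref{eq:conc}, $\widehat N(s)\approx Hs^d$ with high probability.

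Apply this at the four values of $s$ for which $Hs^d$ equals $n^{\eta/2}(\log n)^{\pm C'}$ or $n^\eta(\log n)^{\pm C'}$, with $C'$ large. We obtain $Ht_1^d\approx n^{\eta/2}$ and $Ht_2^d\approx n^\eta$. Thus $d\log(t_2/t_1)=\frac\eta2\log n+O(\log\log n)$, and $\widehat d=d$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Two Building Blocks}

Let $\epsilon\le1/4$ be a power of $2$, and let $Q=\epsilon^{-3}+1$, which is odd. Take unit squares indexed by $\mathbb Z/Q\mathbb Z$. By translations, glue the right side of square $i$ to the left side of square $i+1$, and its top to the bottom of square $-i$. Going once around a corner shifts the index by $2$ or $-2$. Since $Q$ is odd, the resulting flat surface $S$ has a single vertex. Within distance $1/2$ of it, the metric is
\[
ds^2+f(s)^2d\theta^2,\qquad f(s)=Qs,\qquad\theta\in\rr/2\pi\mathbb Z.
\]
A metric of this form has curvature $-f''/f$. We make two modifications, both supported in $|s|\le2/Q$.
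\begin{itemize}
\item Join two copies of $S$, with $s<0$ on the second, by taking for $f$ an even convex smoothing of $\max\{1,Q|s|\}$ with $f\geq1$. Call the resulting surface $\Sigma_0$.
\item Round off the vertex of $S$ by taking for $f$ a convex smoothing of $\max\{s+1/Q,Qs\}$ on $s\geq-1/Q$, changed only near its corner. Call this surface $S'$, and let $\Sigma_1=S'\times\rr/2\pi\mathbb Z$.
\end{itemize}
Both $\Sigma_i$ are smooth and nonpositively curved. They have volume of order $Q$ and diameter at most $10$. Let $h=|s|$ in the coordinate region and $h=1/2$ elsewhere; this function is $1$-Lipschitz. On $\Sigma_1$, let $\theta$ from now on denote the coordinate of the circle factor.

Both $\Sigma_i$ have injectivity radius at least $1/8$. In nonpositive curvature, it suffices to show that closed geodesics in $\Sigma_0$ and $S'$ have length at least $1/4$. One that meets $\{h\geq1/4\}$ passes through the center of an embedded flat disc of radius $1/8$. Any other is a noncontractible curve in $\{h<1/4\}$. This is impossible in $S'$, where that set is a disc, and it forces length at least $2\pi$ in $\Sigma_0$.

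The two spaces share the following estimates, for $\epsilon\le t\le r$:
\begin{align}
\mu\{h\le t\}\le Ct^2,\qquad\mu\big(B(x,r)\cap\{h\le t\}\big)&\le Ct^2r,\label{eq:near}\\
\mu(B(x,r))\le Cr^2/Q&\le Cr^5\quad\text{if }h(x)\geq4r.\label{eq:far}
\end{align}
The first follows by integrating $f$. For the second we may assume $r\le1/10$. A ball that meets $\{h\le t\}$ then lies in the coordinate region, where $|\nabla\theta|\le1$. In \eqref{eq:far}, the ball is Euclidean.

In the other direction, $\mu\{h\le t\}\geq ct^2$ for $\epsilon/4\le t\le1/4$, and $\theta$ is uniform given this event. Finally, moving radially to the neck or the tip shows that
\begin{equation}\label{eq:route}
d_{\Sigma_i}(x,y)\le h(x)+h(y)+2|\theta(x)-\theta(y)|+2/Q\qquad\text{if }h(x),h(y)<1/2.
\end{equation}

\subsection{Coupling a Bounded Number of Points}

\begin{lemma}\label{lem:couple}
For $K\geq2$ there is $L_K$, independent of $\epsilon$, with the following property. Uniform samples $(x_a)$ from $\Sigma_0$ and $(x_a')$ from $\Sigma_1$, each of size $K$, can be coupled so that, almost surely, $d_{\Sigma_0}(x_a,x_b)\vee\epsilon$ and $d_{\Sigma_1}(x_a',x_b')\vee\epsilon$ agree up to a factor $L_K$ for all $a\neq b$.
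\end{lemma}

\begin{proof}
Constants in this proof depend only on $K$. A \emph{pattern} is an ultrametric $U$ on $\{1,\dots,K\}$ with off-diagonal values in $\{1,\frac12,\dots,\epsilon\}$. The distance between two patterns is $\max_{a\neq b}|\log_2(U_{ab}/U'_{ab})|$. A ball of radius $l$ contains at most $(2l+1)^{K^2}$ patterns.

To a sample with distances $d_{ab}$, assign the largest pattern with $U_{ab}\le d_{ab}\vee\epsilon$. Explicitly, minimize the longest step over chains of sample points from $a$ to $b$, clip the result to $[\epsilon,1]$, and round down to a power of $2$. Thus $U_{ab}\le d_{ab}\vee\epsilon\le10KU_{ab}$. Let $\nu_i$ be the law of this pattern under $\Sigma_i$. It suffices to couple $\nu_0$ and $\nu_1$ at bounded distance.

Define
\[
m_a=\min_{b\neq a}U_{ab},\qquad\Pi(U)=\min_{\mathcal T}\prod_{e\in\mathcal T}U_e,\qquad W(U)=\Pi(U)\prod_am_a^2,
\]
where $\mathcal T$ ranges over spanning trees. In an ultrametric, every pair is an edge of some minimal tree. Using the tree through a pair of largest ratio, we get
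\begin{equation}\label{eq:decay}
W(U')\le2^{-l}W(U)\qquad\text{if }U'\le U\text{ and their distance is }l.
\end{equation}

\emph{Step 1: $\nu_i(U)\le CW(U)$.} We prove more generally that, for $A\geq1$ and $t_a\in[\epsilon,1]$,
\begin{equation}\label{eq:marked}
\Pr\big(d_{ab}\le AU_{ab}\text{ and }h(x_a)\le At_a\text{ for all }a,b\big)\le C_A\,\Pi(U)\prod_a(m_a\wedge t_a)^2.
\end{equation}
We use induction on the number of points. For one point, with $m_a=\Pi=1$, this is \eqref{eq:near}.

Otherwise let $r=U_{ab}$ be a smallest off-diagonal entry. Deleting $b$ divides $\Pi$ by $r$, and it leaves $m_{a'}$ unchanged for $a'\neq a,b$. Condition on all points except $x_b$, and distinguish two cases.

If $h(x_a)\le4Ar$, then $x_b$ must lie in $B(x_a,Ar)\cap\{h\le5A(r\wedge t_b)\}$. By \eqref{eq:near}, this has probability at most $C_Ar(r\wedge t_b)^2$. Apply the induction hypothesis with $t_a\wedge r$ in place of $t_a$ and $4A$ in place of $A$.

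If $h(x_a)>4Ar$, the event forces $t_a,t_b\geq r$. By \eqref{eq:far}, the condition on $x_b$ has probability at most $C_Ar^5=C_Ar(m_a\wedge t_a)^2(m_b\wedge t_b)^2$. Apply the induction hypothesis, and bound its factor for $a$ by $1$. This proves \eqref{eq:marked}. Step 1 follows with $A=10K$ and all $t_a=1$.

\emph{Step 2: for a constant $l_0$, the ball of radius $l_0$ around $U$ has $\nu_i$-mass at least $cW(U)$.} Fix a minimal tree for $U$. Require $h(x_a)\le m_a/4$ for every $a$, and require the values of $\theta$ along each tree edge $e$ to differ by at most $U_e/(8K)$. This event has probability at least $cW(U)$.

The tree path from $a$ to $b$ uses only edges with $U_e\le U_{ab}$, so \eqref{eq:route} gives $d_{ab}\le U_{ab}$. Hence $\nu_i\{U'\le U\}\geq cW(U)$. By Step 1 and \eqref{eq:decay}, the patterns $U'\le U$ at distance more than $l_0$ have mass at most $CW(U)\sum_{l>l_0}(2l+1)^{K^2}2^{-l}$. For large $l_0$ this is less than half of the preceding lower bound.

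\emph{Step 3: the coupling.} Fix a large integer $l\geq l_0$, and let $\mathcal A^+$ denote the closed $2l$-neighborhood of a set $\mathcal A$ of patterns. Call a pattern \emph{deep} if some off-diagonal entry is at most $2^{-l}$. For deep $U$, the pattern $U^*=(2^lU)\wedge1$ is at distance exactly $l$ from $U$. If $\mathcal A$ consists of deep patterns, then Step 1, \eqref{eq:decay} and Step 2 give
\begin{equation}\label{eq:hall}
\nu_i(\mathcal A)\le C2^{-l}\sum_{U\in\mathcal A}W(U^*)\le C2^{-l}(4l+1)^{K^2}\nu_{1-i}(\mathcal A^+)\le\nu_{1-i}(\mathcal A^+).
\end{equation}

Any two patterns that are not deep are within distance $l$. So if $\mathcal A$ contains one of them, the complement $\mathcal B$ of $\mathcal A^+$ consists of deep patterns. Since $\mathcal B^+$ misses $\mathcal A$, \eqref{eq:hall} gives $\nu_1(\mathcal B)\le\nu_0(\mathcal B^+)\le1-\nu_0(\mathcal A)$.

Thus $\nu_0(\mathcal A)\le\nu_1(\mathcal A^+)$ for every $\mathcal A$. By the Hall--Strassen theorem \cite{Strassen}, this is exactly the condition for a coupling at distance at most $2l$.
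\end{proof}

\subsection{Coupling the Whole Sample}

Since points can be discarded, we may take $n=\lfloor V^{\frac{d+3}{d+6}-\eta}\rfloor$. Let $K=\lceil1/\eta\rceil$, and let $\epsilon$ be the largest power of $2$ not exceeding $n^{-1/(d+3)}$. Let $\mathbb T$ be a flat cubic torus of dimension $d-2$ and volume $\Gamma=n^{1+2/(K+1)}$. Set $M_i=\Sigma_i\times\mathbb T$.

These manifolds are nonpositively curved and have dimensions $d$ and $d+1$. They satisfy $r_c=\iota/2\geq1/16$. Since $2/(K+1)\le2\eta$, their volumes are at most $Cn^{\frac{d+6}{d+3}+2\eta}$. We run the argument with $K$ replaced by $2K$, in the definition of $\Gamma$ and below, which improves this bound to
\[
\vol M_i\le Cn^{\frac{d+6}{d+3}+\eta}=o(V).
\]
After multiplying lengths by $16$, they therefore belong to $\M_d(V)$ and $\M_{d+1}(V)$.

Give the two samples the same torus coordinates, and join two indices if their torus distance is at most $1$. The expected number of connected sets of $K+1$ indices is at most $Cn(n/\Gamma)^K=o(1)$. On the event that there is no such set, couple the $\Sigma_i$-coordinates by Lemma \ref{lem:couple}, independently in each connected component. Otherwise draw them independently. In either case, each sample is uniform and independent on its manifold.

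On this event, the quantities $\max\{d_{\Sigma_i},d_{\mathbb T},\epsilon\}$ for $i=0,1$ agree up to a constant factor, for every pair of indices. Within a component this follows from the lemma. Between components it holds because $d_{\mathbb T}>1$ and $d_{\Sigma_i}\le10$.

These quantities are within a factor $\sqrt2$ of $d_{M_i}$ unless $d_{M_i}<\epsilon$. By \eqref{eq:marked} for two points, the expected number of such pairs in either sample is at most
\[
Cn^2\epsilon^5\,\frac{\epsilon^{d-2}}\Gamma\le\frac{Cn}\Gamma=o(1).
\]
For large $V$, all distances therefore agree up to a factor $L(d,\eta)$ with probability at least $0.9$.\qed

\end{document}
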